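# Omnibus Kernel Two-Sample Testing via a Single Directional Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Maximum Mean Discrepancy (MMD) test of Cui, Li and Song compares two samples along the leading eigenfunctions of the pooled kernel operator. Its consistency is known only under the assumption that the alternative has a component in those directions. We ask when this assumption holds, given that the directions move with the sample proportion and the bandwidth. For Gaussian and other smooth radial kernels, one direction almost always suffices: if two distributions differ in some moment, then at every sample proportion but at most one, the first component vanishes only at isolated bandwidths. Neither exception can be dropped. In particular, for a fixed Gaussian kernel we construct two three-point distributions in the plane whose first component vanishes at every proportion. For a wide Laplace kernel no such pair exists, because the first component increases with the proportion at a rate comparable to the full squared MMD. Finally, squaring the eigenfunction gives a test with a $\chi^2_1$ null limit that is consistent against every alternative.

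## 1 Introduction

We show that a kernel two-sample test with a single eigen-direction detects any given difference in moments, of any order, at almost every design. The reason is that the direction is computed from the pooled sample. When the composition of that sample changes, the leading eigenfunction moves, and its motion records the difference between the two distributions.

Let $x_1,\dots,x_n$ be drawn from $P$ and $y_1,\dots,y_m$ from $Q$. We test $H_0:P=Q$ as $N=n+m\to\infty$ with $\hat p=n/N\to p$. The MMD test (Gretton et al., 2012) measures the distance between the mean embeddings $\mu_P$ and $\mu_Q$ in a reproducing kernel Hilbert space (RKHS). Cui, Li and Song (2025) expand $\mu_P-\mu_Q$ in the eigenfunctions of the uncentered kernel operator of $pP+(1-p)Q$. They call the coefficients $d_1,d_2,\dots$ *directional components* and keep only the first $d$.

Their simulations contain a striking observation. With $d=1$ and $n=m=100$, the test has no power against a Gaussian location shift. With $m$ reduced to $10$, its power reaches 100% in some settings. They describe this as a finite-sample phenomenon. It suggests the question studied here:

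*Can every blind spot of the one-direction test be removed by changing the sample proportion?*

The answer is yes outside a discrete set of bandwidths, provided $P$ and $Q$ are separated by moments (Theorem 1). For Gaussian shifts, the balanced design is the only blind one, so the observation has a population-level explanation (Proposition 1). At a prescribed Gaussian bandwidth the answer can be no, even with any fixed number of directions (Theorem 2). For a wide Laplace kernel on a ball, it is yes for all pairs, with a two-sided bound in terms of the MMD (Theorem 3).

Earlier consistency results for a fixed truncation level assume that a retained component is nonzero. This is the case in Corollary 1 of Cui, Li and Song (2025), and in Remark 3 of Lacroix et al. (2026) for the normalized statistic. Spectral regularization (Harchaoui et al., 2007; Hagrass et al., 2024) avoids the assumption by using all directions. To our knowledge, no omnibus guarantee was available for a bounded number of leading eigen-directions.

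Two earlier ideas are close to ours. Bierens (1990) and Chwialkowski et al. (2015) obtain consistency from one randomly chosen member of an analytic family of test functions, and we use the same last step. Their families are fixed in advance and separate all distributions. Ours has two real parameters in any dimension and depends nonlinearly on $(P,Q)$, so the main work is to prove that it does not vanish identically. Song and Chen (2024) use a difference of within-sample kernel sums, whose population version is, after normalization, affine in $p$ with slope $\mathrm{MMD}^2$. Proposition 2 and Theorem 3 are spectral counterparts of this identity.

Section 2 sets up the operators. Section 3 studies the zeros of the first component. Section 4 derives the consequences for testing, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

The data take values in a closed set $\mathcal Z\subset\mathbb R^q$, with $q$ fixed. We write $k_z=k(z,\cdot)$, and $\mathcal H$ for the RKHS of $k$. Two conditions are in force throughout.

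**A1. Sampling.** The two samples are i.i.d. and independent of each other, and $\hat p\to p\in(0,1)$.

**A2. Kernel.** The kernel is continuous and positive definite, with $k(x,x)=1$ and $k(x,y)>0$. Moreover, $\int k_z\,d\mu(z)\ne0$ for every nonzero finite signed measure $\mu$.

The Gaussian, inverse multiquadric and Laplace kernels satisfy A2 (Sriperumbudur et al., 2011).

### 2.1 Operators and the Truncated Test

For $p\in[0,1]$, put $\rho_p=pP+(1-p)Q$, $\nu=P-Q$, and
$$g=\int k_z\,d\nu,\qquad T_p=\int k_z\otimes k_z\,d\rho_p,\qquad \Delta=\int k_z\otimes k_z\,d\nu=\frac{dT_p}{dp}.$$
Thus $\mathrm{MMD}(P,Q)=\|g\|$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T_p$, which sum to one, and let $e_1,e_2,\dots$ be orthonormal eigenfunctions. The directional components are
$$d_i(p)=\langle g,e_i\rangle=\mathbb E_Pe_i-\mathbb E_Qe_i .$$
We call $p$ *blind* if $d_1(p)=0$.

Hats denote empirical versions, and $\hat\Pi_d$ is the projection onto $\hat e_1,\dots,\hat e_d$. The statistic of Cui, Li and Song (2025) can be written as
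$$\tilde D_N^d=N\|\hat\Pi_d\hat g\|^2-\frac{N\tau_X}{n-1}-\frac{N\tau_Y}{m-1}. \tag{1}$$
Here $\tau_X=n^{-1}\sum_i\|\hat\Pi_d(k_{x_i}-\hat\mu_P)\|^2\in[0,1]$, and $\tau_Y$ is defined likewise.

Let $\hat\Gamma_d$ be the pooled sample covariance matrix of $(\hat e_1,\dots,\hat e_d)$ divided by $\hat p(1-\hat p)$. The *truncated test* rejects when $\tilde D_N^d>\hat c_\alpha$, where $\hat c_\alpha$ is the $(1-\alpha)$-quantile of $\|W\|^2-\operatorname{tr}\hat\Gamma_d$ for $W\sim\mathcal N(0,\hat\Gamma_d)$.

### 2.2 Motion of the Leading Eigenfunction

**Lemma 1.** *The following facts hold.*

1. *For each $p\in[0,1]$, $\lambda_1$ is simple and $e_1$ can be chosen strictly positive on $\mathcal Z$. We always make this choice.*
2. *The map $p\mapsto e_1$ is real-analytic on a neighborhood of $[0,1]$. Let $S$ equal $(\lambda_1-T_p)^{-1}$ on $e_1^\perp$ and zero on $e_1$. Then*
$$\partial_pe_1=S\Delta e_1,\qquad \partial_pd_1=\langle g,S\Delta e_1\rangle. \tag{2}$$
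3. *Let $k_\theta$ satisfy A2 for $\theta$ in an open interval. Suppose that near each $\theta$, $k_\theta(x,y)$ has a holomorphic extension in $\theta$ that is bounded uniformly in $(x,y)$. Then $d_1(p,\theta)$ is real-analytic in $\theta$ for each $p\in(0,1)$.*

**Remark 1.** Part 1 is the Perron–Jentzsch theorem. Shi et al. (2009) use it in a related study of the kernel spectra of mixtures. In (2), $g$ embeds the measure $\nu$, whereas $\Delta e_1$ embeds $e_1\nu$. The derivative therefore has no evident sign.

## 3 Zeros of the First Directional Component

### 3.1 Analysis when the Kernel Parameter Varies

Let $\mathcal Z=\mathbb R^q$. We use two further conditions.

**A3. Smooth Radial Kernel.** $k_\sigma(x,y)=\int\exp(-a|x-y|^2/\sigma)\,d\pi(a)$, where $\pi$ is a probability measure on $(0,\infty)$ with all moments finite.

**A4. Separation by Moments.** For some integer $r\ge1$, either

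- (a) $\int|x|^r\,d|\nu|<\infty$ and $\int x^{\otimes r}\,d\nu\neq0$, or
- (b) exactly one of $P,Q$ has a finite moment of order $2r$.

A3 covers the Gaussian and inverse multiquadric kernels. A4 holds whenever $P\ne Q$ and *one* of the two is determined by its moments. For example, $P$ may have bounded support or exponential tails, and $Q$ may be arbitrary.

**Theorem 1.** *Let A3 and A4 hold.*

1. *For every sufficiently large $\sigma$, at most one $p\in[0,1]$ is blind.*
2. *For every $p\in(0,1)$ with at most one exception, the set $\{\sigma:d_1(p,\sigma)=0\}$ has no accumulation point in $(0,\infty)$.*
3. *For every $\sigma$ outside a set with no accumulation point in $(0,\infty)$, only finitely many proportions are blind.*

**Remark 2.** It matters that the operator is uncentered. Take $P=\mathcal N(0,1)$ and $Q=\mathcal N(0,2)$, and rescale the data by $\sigma^{-1/2}$. The centered covariance operator commutes with reflection. After multiplication by $\sigma$, it converges uniformly in $p$ to a rank-one operator whose range is spanned by an odd function. For all large $\sigma$ its leading eigenfunction is therefore odd, and the corresponding component vanishes at every $p$.

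The exceptional proportion in part 2 does occur.

**Proposition 1.** *Let A3 hold. Let $P$ have a density that is a strictly decreasing function of $|x|$, and let $Q\neq P$ be a translate of $P$. Then for every $\sigma$, $d_1(p,\sigma)$ has the sign of $2p-1$.*

No moment condition is needed if we vary an additive constant instead of the bandwidth. This change only rescales the MMD itself.

**Proposition 2.** *Let $k$ satisfy A2, and put $k_\theta=1-\theta+\theta k$ for $\theta\in(0,1)$. For any $P\ne Q$, parts 2 and 3 of Theorem 1 hold with $\theta\in(0,1)$ in place of $\sigma\in(0,\infty)$.*

### 3.2 Analysis when the Kernel is Fixed

Blindness at every proportion requires an analytic function to vanish identically, so one might expect it to force $P=Q$. It does not.

**Theorem 2.** *Fix $\sigma>0$ and let $k(x,y)=\exp(-|x-y|^2/\sigma)$.*

1. *There are distributions $P,Q$ on $\mathbb R^2$, with three atoms each and disjoint supports, such that $d_1(p)=0$ for all $p\in[0,1]$.*
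2. *For every $\bar d\ge1$ there are distributions $P,Q$ on $\mathbb R^3$, with disjoint finite supports, such that $\lambda_{\bar d}>\lambda_{\bar d+1}$ and $d_1(p)=\dots=d_{\bar d}(p)=0$ for all $p\in[0,1]$.*

*In both cases, $e_1$ is not $\rho_p$-a.s. constant for any $p\in(0,1)$.*

**Remark 3.** The construction writes the kernel matrix as a negative rank-one perturbation of a matrix whose top eigenvalue is double at every proportion. The perturbation leaves one top eigenvector unchanged. We arrange for this to be the eigenvector with equal means under $P$ and $Q$.

The Laplace kernel behaves differently, because its RKHS is closed under multiplication.

**Theorem 3.** *Let $\mathcal Z$ be a ball of radius $R$ in $\mathbb R^q$, and let $k(x,y)=\exp(-|x-y|/\sigma)$ with $\sigma\ge50\sqrt q\,R$. Then for all $P,Q$ on $\mathcal Z$ and all $p\in[0,1]$,*
$$\tfrac12\,\mathrm{MMD}^2(P,Q)\le\partial_pd_1(p)\le\tfrac32\,\mathrm{MMD}^2(P,Q).$$

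**Remark 4.** With this one kernel, every pair $P\ne Q$ has at most one blind proportion. Moreover,
$$\max\{|d_1(p)|,|d_1(p')|\}\ge\tfrac14|p-p'|\,\mathrm{MMD}^2(P,Q).$$
So the first component at two proportions controls the sum of squares of all components.

## 4 Power Analysis and a Test without Blind Spots

### 4.1 Power of the Truncated Test

**Theorem 4.** *Let A1 and A2 hold.*

1. *If $d_1(p)\neq0$, the power of the truncated test tends to one. This holds for every $\alpha\in(0,1)$ and every choice of $d\ge1$, including data-dependent choices. Under A3 it also holds with an estimated bandwidth that converges in probability to $\sigma$.*
2. *Suppose that $d_1(p)=\dots=d_{\bar d}(p)=0$, that $\lambda_{\bar d}>\lambda_{\bar d+1}$, that $e_1$ is not $\rho_p$-a.s. constant, and that $\hat p-p=O(N^{-1/2})$. Then for every choice of $d\le\bar d$, including data-dependent choices,*
$$\lim_{\alpha\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P(\tilde D_N^d>\hat c_\alpha)=0 .$$

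**Corollary 1.** *Let A1–A4 hold, and draw $\sigma$ once from an atomless distribution, independently of the data. For every $p$ with at most one exception, the truncated test with $d=1$, or with any other choice of $d$, is consistent against $(P,Q)$.*

Since $\sigma$ is independent of the data, the null calibration of Cui, Li and Song (2025) applies conditionally on $\sigma$. In the other direction, Theorems 2 and 4 show that, for a fixed Gaussian kernel, selecting $d\le\bar d$ from the data and unbalancing the samples do not together ensure consistency.

### 4.2 Squaring the Eigenfunction

All exceptions disappear if we compare the means of $e_1^2$ at two mixing weights, which need not equal the sample proportion. Song and Chen (2024) also combine two weightings of a kernel statistic.

Let $\hat f_1$ and $\hat f_0$ be the leading empirical eigenfunctions of the $x$-sample alone and the $y$-sample alone. Let $\hat s_t^2$ be the pooled sample variance of $\hat f_t^2$, and define
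$$G_N=\max_{t\in\{0,1\}}\ \frac{nm}{N\hat s_t^2}\Big(\frac1n\sum_{i}\hat f_t(x_i)^2-\frac1m\sum_j\hat f_t(y_j)^2\Big)^2,$$
with $G_N=\infty$ if a denominator vanishes.

**Theorem 5.** *Let A1 and A2 hold.*

1. *If $P\ne Q$, then $p\mapsto\mathbb E_Pe_1^2-\mathbb E_Qe_1^2$ is strictly increasing on $[0,1]$. In particular, a distribution is determined by the leading eigenfunction of its kernel operator.*
2. *Under $H_0$, if $e_1$ is not $P$-a.s. constant, then $G_N\xrightarrow{d}\chi_1^2$.*
3. *For every $P\neq Q$, $G_N\to\infty$ in probability.*

**Remark 5.** The maximum needs no multiplicity correction, since its two terms are asymptotically equal under $H_0$. The test uses one eigenvector per sample and no resampling or randomization. Unlike the cross-MMD test of Shekhar et al. (2022), it obtains a pivotal limit without splitting the samples. We make no claim that it is more powerful.

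## 5 Conclusion

The blind spots of the truncated MMD test depend on the design. For a pair separated by moments, they are confined to one proportion and to isolated bandwidths at each other proportion. Both kinds of exception occur for the Gaussian kernel. A wide Laplace kernel removes the exceptional bandwidths, and the squared eigenfunction removes all exceptions.

Our power statements concern fixed alternatives, and a nonzero component may be very small. Two questions remain open. We do not know whether A4 in Theorem 1 can be weakened to $P\ne Q$. We also do not know whether the pair in Theorem 2 can be chosen on the real line, or with densities.

# Appendix

## A Main Proofs

We use two standard perturbation facts (Kato, 1995, Chapters IV and VII).

- In a holomorphic family of bounded operators that is self-adjoint for real parameters, an isolated simple eigenvalue and its projection are analytic.
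- For self-adjoint operators, the projection associated with an isolated group of eigenvalues is locally Lipschitz in operator norm. So is the reduced resolvent $S$ of an isolated simple eigenvalue.

We also use the integral operator $L\phi=\int k_z\phi(z)\,d\rho_p$ on $L^2(\rho_p)$. It has the same nonzero eigenvalues as $T_p$, with the same multiplicities, and $e_i=\lambda_i^{-1/2}\int k_z\phi_i(z)\,d\rho_p$ for its unit eigenfunctions $\phi_i$.

### A.1 Proof of Lemma 1

**Proof of (1).** Since $k>0$, we have $\langle|\phi|,L|\phi|\rangle>\langle\phi,L\phi\rangle$ unless $\phi$ has constant sign almost everywhere. Every top eigenfunction therefore has constant sign. By the eigenvalue equation, its extension to $\mathcal Z$ never vanishes. Two such functions cannot be orthogonal in $L^2(\rho_p)$, so $\lambda_1$ is simple.

**Proof of (2).** The family $T_p$ is affine in $p$, which gives analyticity. Differentiate $T_pe_1=\lambda_1e_1$, use $\partial_pe_1\perp e_1$, and project onto $e_1^\perp$. This yields (2).

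**Proof of (3).** The operators $L_\theta$ form a holomorphic family on the fixed space $L^2(\rho_p)$. Hence $\lambda_1$ and its projection $\Pi$ are analytic, and so is $\phi_1=\Pi\mathbf 1/\|\Pi\mathbf 1\|$. Finally,
$$d_1=\sqrt{\lambda_1}\,\langle\phi_1,d\nu/d\rho_p\rangle_{L^2(\rho_p)},$$
and $d\nu/d\rho_p$ is bounded. ∎

### A.2 Proof of Theorem 1

Put $\varepsilon=\sigma^{-1/2}$. Using $k_\sigma$ on the data $x$ is equivalent to using the unit-bandwidth kernel $k$ on the data $\varepsilon x$. We work in the fixed RKHS of $k$, and write $\kappa=k(0,\cdot)$ and $e=e_1$. Then
$$T_p=\int k_{\varepsilon x}\otimes k_{\varepsilon x}\,d\rho_p,\qquad g=\int k_{\varepsilon x}\,d\nu,\qquad \Delta e=\int e(\varepsilon x)k_{\varepsilon x}\,d\nu .$$
Below, constants do not depend on $p$ or $\varepsilon$. All limits are as $\varepsilon\to0$, uniformly in $p\in[0,1]$.

By A3, $k$ is smooth, so $x\mapsto k_x$ is a smooth map into $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.3). By translation invariance, each of its derivatives has constant norm. Consequently,
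$$\sup_x|\partial^\beta f(x)|\le C_\beta\|f\|\quad(f\in\mathcal H),\qquad \|k_x-k_y\|\le C\min(|x-y|,1). \tag{3}$$

Let $\eta=\int\min(\varepsilon|x|,1)\,d(P+Q)$, which tends to zero. By (3), $\|T_p-\kappa\otimes\kappa\|\le C\eta$. The limit is a rank-one projection, and $\langle e,\kappa\rangle=e(0)>0$. Hence, for small $\varepsilon$,
$$\|e-\kappa\|+\|S-(I-\kappa\otimes\kappa)\|\le C\eta. \tag{4}$$

**Case 1: A4(a) holds.** Take the least such $r$, so that $\nu$ annihilates polynomials of degree below $r$. For a smooth map $F:\mathbb R^q\to\mathcal H$, let $F_r$ be its homogeneous Taylor term of degree $r$ at the origin. If the derivatives of $F$ of orders $r$ and $r+1$ are bounded by $M$, Taylor's theorem gives
$$\Big\|\varepsilon^{-r}\!\int F(\varepsilon x)\,d\nu-\int F_r\,d\nu\Big\|\le CM\int|x|^r\min(\varepsilon|x|,1)\,d|\nu|.$$
The last integral tends to zero by dominated convergence.

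Apply this bound to $F(x)=k_x$ and to $F(x)=e(x)k_x$. By (3), $M$ can be chosen uniformly. By (3) and (4), the Taylor coefficients of $e(x)k_x$ converge to those of $\kappa(x)k_x$. Substituting into (2) gives
$$\varepsilon^{-2r}\partial_pd_1\to c_r:=\iint B(x,y)\,d\nu(x)\,d\nu(y),$$
where $B$ is the Taylor term of degree $r$ in $x$ and degree $r$ in $y$ of
$$\langle k_x,(I-\kappa\otimes\kappa)\kappa(y)k_y\rangle=k(x,y)\kappa(y)-\kappa(x)\kappa(y)^2 .$$

Let $a,b$ be independent with law $\pi$. Then
$$k(x,y)\kappa(y)=\mathbb E\,e^{-a|x|^2+2a\,x\cdot y-(a+b)|y|^2},\qquad \kappa(x)\kappa(y)^2=\mathbb E\,e^{-a|x|^2}\;\mathbb E\,e^{-(a+b)|y|^2}.$$
A term $(x\cdot y)^j|x|^{2l}|y|^{2l'}$ has the required degrees only if $l=l'$ and $j+2l=r$. The signs $(-1)^l$ and $(-1)^{l'}$ therefore cancel. With $m_j=\int|x|^{r-j}x^{\otimes j}\,d\nu$, we obtain
$$c_r=\sum_{\substack{j+2l=r\\ j\ge1}}\frac{\mathbb E[(2a)^ja^l(a+b)^l]}{j!\,(l!)^2}\,|m_j|^2+\mathbf 1_{\{r\text{ even}\}}\frac{\operatorname{Cov}\big(a^{r/2},(a+b)^{r/2}\big)}{((r/2)!)^2}\,m_0^2 .$$
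The covariance is nonnegative, because $a^{r/2}$ and $\mathbb E[(a+b)^{r/2}\mid a]$ both increase with $a$. The term $j=r$ is strictly positive. Hence $c_r>0$, and $d_1(\cdot,\sigma)$ is strictly increasing on $[0,1]$ for all large $\sigma$.

**Case 2: A4(b) holds and A4(a) fails for every $r$.** By symmetry, assume that $Q$ has the infinite moment. Let $r$ be least with $\int|x|^{2r}dQ=\infty$. Then $\int|x|^{2r}dP<\infty$, and $\nu$ annihilates polynomials of degree at most $2r-2$. Put
$$\omega(y)=|y|^{2r-2}\min(|y|,1)^2,\qquad \Omega=\int\omega(\varepsilon x)\,dQ .$$
Monotone convergence gives $\varepsilon^{2r}=o(\Omega)$. In particular, $\int\omega(\varepsilon x)\,dP=o(\Omega)$.

For $u\ge0$, the quantity
$$(-1)^r\Big(e^{-u}-\sum_{j<r}\frac{(-u)^j}{j!}\Big)=\int_0^u\frac{(u-v)^{r-1}}{(r-1)!}e^{-v}\,dv$$
lies between $c\min(u^r,u^{r-1})$ and $u^r$, for some $c>0$. Set $u=a\varepsilon^2|x|^2$ and integrate with respect to $\pi$ and $\nu$. The polynomial part vanishes, leaving
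$$(-1)^{r+1}\int\kappa(\varepsilon x)\,d\nu\ge c'\Omega-C\varepsilon^{2r},\qquad c'>0. \tag{5}$$

By (3) and (4), $e-\kappa$ differs from its Taylor polynomial of degree $2r-2$ by at most $C\eta|y|^{2r-2}\min(|y|,1)$ at $y$. The Cauchy–Schwarz inequality then gives
$$\Big|\int(e-\kappa)(\varepsilon x)\,d\nu\Big|\le C\eta\,\varepsilon^{r-1}\,\Omega^{1/2}. \tag{6}$$

We claim that $\eta\,\varepsilon^{r-1}=o(\Omega^{1/2})$. If $r\ge2$, first moments are finite, so $\eta=O(\varepsilon)$ and the claim follows. If $r=1$, then for every $M>0$ and all small $\varepsilon$,
$$\eta\le2\varepsilon M+\big[(P+Q)(|x|>M)\big]^{1/2}(2\Omega)^{1/2}.$$
Divide by $\Omega^{1/2}$, let $\varepsilon\to0$, and then let $M\to\infty$.

Thus the right side of (6) is $o(\Omega)$. Together with (5), this gives $(-1)^{r+1}d_1(p,\sigma)>0$ for all $p$ and all large $\sigma$. Part 1 now holds in both cases.

**Parts 2 and 3.** The kernel is holomorphic in $\theta=1/\sigma$ and bounded by one on $\operatorname{Re}\theta>0$. By Lemma 1, $d_1(p,\cdot)$ is analytic for each $p\in(0,1)$. By part 1, it vanishes identically for at most one $p$. This proves part 2.

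Fix a non-exceptional $p_0$. Whenever $d_1(p_0,\sigma)\ne0$, the function $d_1(\cdot,\sigma)$ is analytic near $[0,1]$ and not identically zero. It therefore has finitely many zeros in $[0,1]$, which proves part 3. ∎

### A.3 Proof of Proposition 1

We use a reflection argument. Let $x\mapsto x^*$ be the reflection in the hyperplane that bisects the centers of $P$ and $Q$. Let $\mathcal Z_+$ be the open half-space containing the center of $P$. If $f$ is the density of $P$, then $Q$ has density $f(x^*)$, and $f(x)>f(x^*)$ on $\mathcal Z_+$.

The reflection exchanges $P$ and $Q$, so $d_1(1-p)=-d_1(p)$. It suffices to treat $p>1/2$. The density $\varrho$ of $\rho_p$ then satisfies $\varrho(y)>\varrho(y^*)$ on $\mathcal Z_+$. For $x\in\mathcal Z_+$ and $\varphi\in\mathcal H$,
$$T_p\varphi(x)-T_p\varphi(x^*)=\int_{\mathcal Z_+}[k(x,y)-k(x,y^*)]\,[\varphi(y)\varrho(y)-\varphi(y^*)\varrho(y^*)]\,dy. \tag{7}$$
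The first bracket is strictly positive. So $T_p$ preserves the closed cone of nonnegative functions with $\varphi(x)\ge\varphi(x^*)$ on $\mathcal Z_+$.

For $z$ on the hyperplane, this cone contains $k_z$, and $\lambda_1^{-j}T_p^jk_z\to e_1(z)e_1$ as $j\to\infty$. Hence it contains $e_1$. Equation (7) now shows that $e_1(x)>e_1(x^*)$ on $\mathcal Z_+$. Therefore
$$d_1(p)=\int_{\mathcal Z_+}[e_1(x)-e_1(x^*)]\,[f(x)-f(x^*)]\,dx>0. \qquad ∎$$

### A.4 Proof of Proposition 2

Represent $k_\theta$ by the features $(\sqrt{1-\theta},\sqrt\theta\,k_z)\in\mathbb R\oplus\mathcal H$. Put $u=(1,0)$ and $\bar g=(0,g)$. As $\theta\to0$, uniformly in $p$, we have $T_p=u\otimes u+O(\sqrt\theta)$. Hence
$$e_1=u+O(\sqrt\theta),\qquad S=I-u\otimes u+O(\sqrt\theta).$$
Since $\nu$ has total mass zero, the mean difference is $\sqrt\theta\,\bar g$, and $\Delta=\sqrt\theta\,(u\otimes\bar g+\bar g\otimes u)+O(\theta)$. By (2),
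$$\partial_pd_1=\theta\|g\|^2+O(\theta^{3/2}).$$
So at most one proportion is blind when $\theta$ is small. The last step of Section A.2 now applies without change. ∎

### A.5 Proof of Theorem 2

By rescaling, assume $\sigma=1$.

**Step 1: reduction to matrices.** Let $A,B,t>0$. Let $M_1$ be uniform on $\{(A,t),(A,-t)\}$, and let $M_2$ be the point mass at $(-B,0)$. Let $M_i'$ be the image of $M_i$ under a sign change of the first coordinate. For positive weights with $w_1+w_2=1$, set
$$P=w_1M_1+w_2M_2,\qquad Q=w_1M_1'+w_2M_2'.$$
The supports are disjoint. Define the symmetric $2\times2$ matrices
$$U_{ij}=\iint k\,dM_i\,dM_j,\qquad V_{ij}=\iint k\,dM_i\,dM_j',\qquad E=U+V,\qquad O=U-V.$$
Let $v=(\sqrt{w_1},\sqrt{w_2})^\top$, and write $\bar X=\operatorname{diag}(v)X\operatorname{diag}(v)$ for any $2\times2$ matrix $X$. Put
$$K=\begin{pmatrix}\bar U&\bar V\\ \bar V&\bar U\end{pmatrix},\qquad J_p=\operatorname{diag}(p,p,1-p,1-p).$$

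By continuity it suffices to treat $p\in(0,1)$. By uniqueness, $e_1$ is even in the second coordinate, so it is constant on the support of each of $M_1,M_2,M_1',M_2'$. Multiply these four values by $v_1,v_2,v_1,v_2$ to form a positive vector $\psi$. The eigenvalue equation and the first component become
$$KJ_p\psi=\lambda_1\psi,\qquad d_1(p)=(v,-v)\cdot\psi .$$
By the Perron–Frobenius theorem, $\psi$ spans the top eigenspace of $KJ_p$.

**Step 2: a sufficient condition.** Let $v^\perp=(1/v_1,-1/v_2)^\top$. We show that $d_1\equiv0$ if
$$\bar O\bar E\,v^\perp=(\det\bar E)\,v^\perp. \tag{8}$$

The matrix $\bar E$ is positive definite with a positive off-diagonal entry. Hence $\bar E=\beta I+\gamma F$, where $\beta>\gamma>0$ and $F$ is symmetric and orthogonal with trace zero. Its adjugate is $\operatorname{adj}\bar E=\beta I-\gamma F$. Define
$$K_0=\begin{pmatrix}\beta I&\gamma F\\ \gamma F&\beta I\end{pmatrix},\qquad X=\operatorname{adj}\bar E-\bar O,\qquad z=(\operatorname{adj}\bar E)\,v .$$
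On vectors $(x,x)$, both $K_0$ and $K$ act as $\bar E$. On vectors $(x,-x)$, they act as $\operatorname{adj}\bar E$ and $\bar O$, respectively.

By (8), $X$ annihilates the nonzero vector $\bar Ev^\perp$, which is orthogonal to $z$. So $X=2c\,zz^\top$ for some $c$. We have $c>0$ because $\operatorname{tr}X=2\operatorname{tr}\bar V>0$. It follows that
$$K=K_0-c\,\zeta\zeta^\top,\qquad \zeta=(z,-z)=K_0(v,-v).$$

Conjugation by $\operatorname{diag}(I,F)$ turns $K_0J_p$ into
$$\begin{pmatrix}\beta p&\gamma(1-p)\\ \gamma p&\beta(1-p)\end{pmatrix}\otimes I_2 .$$
The top eigenvalue $\lambda$ of $K_0J_p$ therefore has a two-dimensional eigenspace. Choose $\psi'\neq0$ in it with $(v,-v)\cdot\psi'=0$. Then
$$\zeta\cdot J_p\psi'=(v,-v)\cdot K_0J_p\psi'=0,$$
so $KJ_p\psi'=\lambda\psi'$. Since $J_p^{1/2}KJ_p^{1/2}\preceq J_p^{1/2}K_0J_p^{1/2}$, no eigenvalue of $KJ_p$ exceeds $\lambda$. Thus $\psi'$ is proportional to $\psi$, and $d_1(p)=0$.

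**Step 3: solving (8).** Put $s_i=E_{ii}-E_{12}$. The two rows of (8) read
$$O_{11}s_1\frac{w_1}{w_2}=\det E+O_{12}s_2,\qquad O_{22}s_2\frac{w_2}{w_1}=\det E+O_{12}s_1 .$$
Suppose that the second equation defines a positive ratio $w_2/w_1$. Then the first holds exactly when
$$\Phi:=(\det E+O_{12}s_1)(\det E+O_{12}s_2)-O_{11}O_{22}s_1s_2$$
vanishes. Using $\det E=s_1s_2+E_{12}(s_1+s_2)$ and $E_{12}+O_{12}=2U_{12}$, we find
$$\Phi=s_1s_2(\det E-\det O)+2U_{12}(s_1+s_2)\det E .$$

Choose $t$ with $u:=e^{-t^2}=3/4$, and let $h=(1+u^4)/2=337/512$. For $\ell>1$ and $\theta\in[0,1]$, take $2A=\ell+\theta/\ell$ and $2B=\ell-\theta/\ell$. With $\delta=e^{-\ell^2}$,
$$U=\begin{pmatrix}h&u\delta\\ u\delta&1\end{pmatrix},\qquad V=e^{-\theta^2/\ell^2}\begin{pmatrix}h\delta e^{-2\theta}&u\\ u&\delta e^{2\theta}\end{pmatrix},$$
and hence
$$\det E-\det O=4\delta e^{-\theta^2/\ell^2}(h\cosh2\theta-u^2).$$
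As $\ell\to\infty$, uniformly in $\theta$,
$$s_1\to-\tfrac{47}{512},\quad s_2\to\tfrac14,\quad \det E\to\tfrac{49}{512},\quad O_{12}\to-\tfrac34,\quad O_{22}\to1 .$$
The ratio $w_2/w_1$ therefore tends to $337/512>0$, and
$$\frac\Phi\delta\to-\frac{47}{512}\,(h\cosh2\theta-u^2)+\frac32\cdot\frac{81}{512}\cdot\frac{49}{512}.$$

At $\theta=0$ the limit equals $49(121.5-47)/512^2>0$. At $\theta=1$ it is negative, because $h\cosh2-u^2>1$ and the second term is below $12/512$. For every large $\ell$, the intermediate value theorem gives a $\theta\in(0,1)$ with $\Phi=0$. This proves part 1.

If $e_1$ were constant on the pooled support, then $\int k_z\,d\rho_p$ would be constant there too. However, its value at $(B,0)$ minus its value at $(A,t)$ is
$$pw_1(u-h)+(1-p)w_2(1-u)+o(1)$$
as $\ell\to\infty$, uniformly in $p$. This is positive for large $\ell$, since $h<u<1$.

**Step 4: several components.** For the planar pair, $\max_{p\in[0,1]}\lambda_2/\lambda_1<1$ by Lemma 1 and continuity. Let $M$ be uniform on $\bar d$ points of the line. As the points move apart, the eigenvalues $\vartheta_1\ge\dots\ge\vartheta_{\bar d}$ of its kernel operator all tend to $1/\bar d$. Fix the points so that $\vartheta_{\bar d}/\vartheta_1>\max_p\lambda_2/\lambda_1$.

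Now consider $P\otimes M$ and $Q\otimes M$. The Gaussian kernel factorizes, so the integral operator of $\rho_p\otimes M$ is a tensor product. Its top $\bar d$ eigenvalues are $\lambda_1\vartheta_j$, and they are strictly larger than the rest. The corresponding eigenfunctions have the form $e_1\otimes f_j$. Their components equal $\int e_1\,d\nu\int f_j\,dM=0$. Since $f_1>0$, the function $e_1\otimes f_1$ is nonconstant on the pooled support. ∎

### A.6 Proof of Theorem 3

Center the ball at the origin, and let $\mathcal H$ be the RKHS on $\mathcal Z$. We use three facts from Aronszajn (1950):

- $\|fh\|_{k^2}\le\|f\|_k\|h\|_k$.
- If $Ck-k'$ is positive semidefinite, then $\|\cdot\|_k^2\le C\|\cdot\|_{k'}^2$.
- If $Ck(x,y)-f(x)f(y)$ is positive semidefinite, then $f\in\mathcal H$ and $\|f\|^2\le C$.

**Multiplication.** The spectral density of $e^{-s|x|}$ is $c_qs(s^2+|\omega|^2)^{-(q+1)/2}$. Doubling $s$ at most doubles it, so $2k-k^2$ is positive semidefinite. Hence $\|fh\|\le\sqrt2\|f\|\|h\|$. Since $\langle f,\Delta h\rangle=\langle g,fh\rangle$, we get $\|\Delta\|\le\sqrt2\,\|g\|$.

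**The constant function.** On $[-R,R]$, the kernel
$$R-|u-v|=\tfrac12\int_{-R}^R\operatorname{sign}(u-t)\operatorname{sign}(v-t)\,dt$$
is positive semidefinite. Apply this to the projections of $x$ and $y$ on a uniformly distributed unit vector $\theta$, and average. Because $\mathbb E|\theta_1|\ge\sqrt{2/(\pi q)}$, the kernel $c-|x-y|$ is positive semidefinite on $\mathcal Z$ for $c=R\sqrt{\pi q/2}$.

Expanding the exponential shows that $e^{c/\sigma}k-1$ is positive semidefinite. So $\mathbf 1\in\mathcal H$, and
$$\xi^2:=\|\mathbf 1\|^2-1\le e^{\sqrt{\pi/2}/50}-1<\tfrac1{32}.$$

**The leading eigenpair.** The function $e_1$ is a positive multiple of the mean embedding $\mu$ of the probability measure proportional to $e_1\rho_p$. Since $\|\mu\|\le1$ and $\langle\mu,\mathbf 1\rangle=1$, we have $\langle e_1,\mathbf 1\rangle\ge1$. Therefore $\|e_1-\mathbf 1\|\le\xi$.

Next, $\lambda_1\ge\langle\mathbf 1,T_p\mathbf 1\rangle/\|\mathbf 1\|^2\ge32/33$ and $\lambda_2\le1-\lambda_1$. Thus $I\preceq S\preceq\frac{33}{31}I$ on $e_1^\perp$.

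**The derivative.** We have $\Delta\mathbf 1=g$ and $\langle g,\mathbf 1\rangle=0$. The second identity gives $|\langle g,e_1\rangle|\le\xi\|g\|$. By (2),
$$\partial_pd_1=\langle g,Sg\rangle+\langle g,S\Delta(e_1-\mathbf 1)\rangle .$$
The first term lies between $\frac{31}{32}\|g\|^2$ and $\frac{33}{31}\|g\|^2$. The second is at most $\frac{33}{31}\sqrt2\,\xi\|g\|^2\le\frac{33}{124}\|g\|^2$ in absolute value. The stated bounds follow. ∎

### A.7 Proof of Theorem 4 and Corollary 1

The empirical operators and mean embeddings are averages of independent bounded elements of Hilbert spaces. Chebyshev's inequality gives
$$\|\hat T-T_{\hat p}\|_{\mathrm{HS}}+\|\hat g-g\|=O_p(N^{-1/2}).$$
Also $\sum_i\hat e_i(z)^2\le1$ for all $z$. Hence $\operatorname{tr}\hat\Gamma_d\le C$ for large $N$, with $C$ independent of $d$.

**Proof of (1).** Since $\lambda_1$ is simple, $\langle\hat g,\hat e_1\rangle^2\to d_1(p)^2>0$ in probability. By (1), $\tilde D_N^d\ge N\langle\hat g,\hat e_1\rangle^2-C$ simultaneously for all $d$. By Markov's inequality, $\hat c_\alpha\le C/\alpha$. Consistency follows.

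For an estimated bandwidth $\hat\sigma$, rescale the data as in Section A.2. By (3), replacing $\sigma$ with $\hat\sigma$ changes $\hat T$ and $\hat g$ by at most
$$\frac CN\sum_{z}\min\big(|\hat\sigma^{-1/2}-\sigma^{-1/2}|\,|z|,1\big)=o_p(1),$$
where the sum runs over the pooled sample. The same argument applies.

**Proof of (2).** Let $\Pi_{\bar d}$ be the population projection, so that $\Pi_{\bar d}\,g=0$. The spectral gap gives
$$\|\hat\Pi_{\bar d}\,\hat g\|\le\|\hat g-g\|+\|\hat\Pi_{\bar d}-\Pi_{\bar d}\|\,\|g\|=O_p(N^{-1/2}).$$
Thus $\max_{d\le\bar d}\tilde D_N^d\le N\|\hat\Pi_{\bar d}\,\hat g\|^2=O_p(1)$.

On the other hand, $\|W\|^2\ge W_1^2$ implies $\hat c_\alpha\ge\hat\Gamma_1\chi^2_{1,1-\alpha}-C$ for every $d$. Here
$$\hat\Gamma_1\xrightarrow{p}\frac{\operatorname{Var}_{\rho_p}(e_1)}{p(1-p)}>0,$$
and the quantile $\chi^2_{1,1-\alpha}$ diverges as $\alpha\downarrow0$. This proves the claim.

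**Proof of the corollary.** For a non-exceptional $p$, Theorem 1 shows that the blind bandwidths form a countable set. So $d_1(p,\sigma)\ne0$ almost surely. Apply part 1 conditionally on $\sigma$, and then use dominated convergence. ∎

### A.8 Proof of Theorem 5

**Proof of (1).** Let $b(p)=\mathbb E_Pe_1^2-\mathbb E_Qe_1^2=\langle e_1,\Delta e_1\rangle$. By (2),
$$b'(p)=2\langle\Delta e_1,S\Delta e_1\rangle\ge0 .$$
Equality requires $\Delta e_1$ to be a multiple of $e_1$, say $\Delta e_1=cT_pe_1$. This means that
$$\int k_z\,e_1(z)\,d(\nu-c\rho_p)=0 .$$
Since $e_1$ is bounded and strictly positive, A2 gives $\nu=c\rho_p$. Comparing total masses gives $c=0$, so $P=Q$. Hence $b'>0$ whenever $P\ne Q$.

If $P$ and $Q$ have the same leading eigenfunction, then $b(0)=b(1)$, and so $P=Q$.

**Proof of (2).** The difference of means in $G_N$ equals $\langle\hat f_t,\hat\Delta\hat f_t\rangle$. Under $H_0$, we have $\|\hat\Delta\|=O_p(N^{-1/2})$ and $\|\hat f_t-e_1\|=o_p(1)$ for both values of $t$. Therefore
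$$\langle\hat f_t,\hat\Delta\hat f_t\rangle=\frac1n\sum_ie_1(x_i)^2-\frac1m\sum_je_1(y_j)^2+o_p(N^{-1/2}).$$
Convergence in $\mathcal H$ implies uniform convergence, so $\hat s_t^2\to\operatorname{Var}_P(e_1^2)>0$ in probability. The leading term does not depend on $t$. The central limit theorem and Slutsky's lemma now give $G_N\xrightarrow{d}\chi_1^2$.

**Proof of (3).** Under a fixed alternative, $\langle\hat f_t,\hat\Delta\hat f_t\rangle\to b(t)$ in probability for $t=0,1$. By part 1, these limits are not both zero. Since $\hat s_t^2\le1$ and $nm/N\to\infty$, it follows that $G_N\to\infty$ in probability. ∎
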